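# PREFERENCE-BASED ACTOR–CRITIC LEARNING UNDER BYZANTINE ATTACKS: AN ELEMENTARY PROOF AND A SHARPER STATIONARITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn from private preferences must communicate to pursue a team objective, and Byzantine agents can corrupt this communication. Anonymous (2026) introduced the actor–critic method PARC for this problem and proved that, on an unbounded state space, its average squared projected gradient is asymptotically at most $4\delta^2$. Here $\delta$ collects aggregation, approximation and occupancy errors. We give a simpler, self-contained proof of this theorem and of the identification and tracking theorems on which it rests. Markov noise is removed by repeatedly shifting time and taking a conditional expectation. One deterministic inequality then gives critic boundedness and tracking together, and a telescoping sum gives stationarity. The proof needs no Poisson equations, exit-time estimates, matrix representation of the aggregator or differential inclusions. It uses weaker assumptions and improves the bound to $\delta^2$.

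## 1 INTRODUCTION

### 1.1 Motivation

Private comparisons tell an agent about its own utility, while cooperative control requires the team average. In PARC (Anonymous, 2026), agents estimate this average by exchanging critic predictions through a resilient rule, topology-preserving sender-screened clipping (TPSC). The main guarantee is an almost-sure stationarity bound for the team objective. It depends on two further theorems: the private utilities are identified, and the critics agree and track their targets up to an aggregation bias.

The original proof meets each source of feedback with its own machinery. It solves Poisson equations for transitions, eligibility traces and comparison blocks. It stops the critics at exit times until they are known to be bounded. It passes from the projected actor to a reflected differential inclusion. We show that all of this can be avoided. We (1) average the coefficient matrices of the updates before considering the iterates, (2) treat the critics deterministically, and (3) analyze the actor in discrete time.

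### 1.2 Related Work

The proof of Anonymous (2026), hereafter *the source*, is the only one we know for these guarantees. The model, the algorithm and the error decomposition are theirs.

Controlled Markov noise is usually handled by a Poisson equation (Benveniste et al., 1990; Konda & Tsitsiklis, 2003). Laitinen & Vihola (2024) give a short account for bounded functions and uniformly ergodic kernels. Our averaging lemma is a finite, pathwise form of the invariant-measure method (Kushner & Shwartz, 1984; Borkar, 2006); algebraically, it truncates the Poisson series. Its notion of negligible noise is that of Kushner & Clark (1978), and its slowness condition is an almost-sure form of diminishing adaptation (Roberts & Rosenthal, 2007). Deterministic treatments of linear stochastic approximation include Walk & Zsidó (1989) and Kouritzin (1996).

For consensus, the source uses the stochastic-matrix representation of Sundaram & Gharesifard (2019). We return to the shrinking-set argument of LeBlanc et al. (2013), related to that of Vaidya et al. (2012), and let its thresholds move with the local updates.

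For projected updates, Singh et al. (2026) also work through a reflection map, with finite chains and polyhedral constraints. We use instead the Moreau-envelope potential of Davis & Drusvyatskiy (2019). Alacaoglu & Lyu (2023) extend that method to Markov data, assuming a Lipschitz gradient, an unbiased stationary mean and samples that are bounded in conditional mean. PARC's assumptions provide none of the three. The monotonicity used in Lemma 7(b) appears in Karimi et al. (2016). Lemmas 6 and 8 are classical calculations (Tsitsiklis & Van Roy, 1997; Sutton et al., 2000), which we carry out as the source does.

### 1.3 Our Contributions

**Proof.** One averaging lemma serves the preference, critic and actor updates. It asks only that parameter increments tend to zero, so no weighted variation of the iterates has to be summed. Beyond elementary analysis, we invoke martingale convergence, the Robbins–Siegmund lemma and polynomial approximation.

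**Guarantees.** We recover the source's Theorems 1 and 2 and prove its Theorem 3 with $\delta^2$ in place of $4\delta^2$, for the same $\delta$. The actor constraints may be any compact convex sets. We do not need the source's reflection bounds, its gain-ratio condition or its requirement that preferences learn faster than critics.

**Scope.** We do not revisit the source's optional appendices on heterogeneity constants, retention replays and misspecified rewards, or its experiments.

## 2 PROBLEM FORMULATION

### 2.1 Process and Private Preferences

There are $n$ honest agents, forming the set $\mathcal N^+$. Agent $i$ has a policy $\pi_i(\cdot\mid s;\theta_i)$, with $\theta_i$ in a compact convex set $\Theta_i$. Put $\Theta=\prod_i\Theta_i$. A shared, state-dependent random switch $B_t$ selects these policies ($B_t=1$) or a fixed safe profile ($B_t=0$). Byzantine agents act through an admissible state-Markov policy $\varpi_t$. We write $\vartheta=(\theta,\varpi)$ and use the metric $d(\vartheta,\vartheta')=\|\theta-\theta'\|+d_\Pi(\varpi,\varpi')$.

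The history $\mathcal F_t$ contains $s_t$, $\vartheta_t$ and all current iterates. Given $\mathcal F_t$, the transition $Z_t=(s_t,B_t,a_t,s_{t+1})$ has law $Q_{\vartheta_t}(s_t,\cdot)$, with next-state marginal $P_{\vartheta_t}(s_t,\cdot)$. A generic transition is $Z=(s,B,a,s')$.

Agent $i$'s utility is $\chi(Z)^\top\eta_i^\star$, where $\eta_i^\star$ lies in a compact convex subset $\mathcal K_i$ of a subspace $\mathsf E$. Time is divided into blocks of length $L$, and $\ell(t)=\lfloor t/L\rfloor$. Block $\ell$ determines the feature difference $D_\ell\in\mathsf E$ of two trajectory segments. Conditionally on the block and the preceding history, the private label satisfies

$$\mathbb P(Y_{i,\ell}=1\mid\cdot\,)=\sigma(\beta D_\ell^\top\eta_i^\star),\qquad \sigma(u)=(1+e^{-u})^{-1},\quad\beta>0.\tag{1}$$

### 2.2 Team Objective and Byzantine Agents

Let $\bar\eta^\star=n^{-1}\sum_i\eta_i^\star$ and $r=\chi^\top\bar\eta^\star$. The policy $\varpi_t$ converges to an admissible, possibly random, limit $\varpi_\star$. For a discount $\gamma\in(0,1)$ and a fixed initial law $\nu$, the objective is

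$$\mathcal J(\theta)=(1-\gamma)\nu V_\theta,\qquad V_\theta=\sum_{k\ge0}\gamma^kP_\theta^kr_\theta,\qquad r_\theta=Q_\theta r.$$

A subscript $\theta$ on a kernel or law abbreviates $(\theta,\varpi_\star)$.

At most $H$ agents are Byzantine. Their messages are finite and adapted, and may vary by receiver and coordinate. The directed communication graph is $(2H+1)$-robust: of any two disjoint nonempty vertex sets, at least one contains a vertex with at least $2H+1$ in-neighbors outside that set.

## 3 THE PARC ALGORITHM

### 3.1 Local Learning

At the end of block $\ell$, agent $i$ sets

$$\eta_{i,\ell+1}=\Pi_{\mathcal K_i}[\eta_{i,\ell}-\alpha_{\eta,\ell}\,g_{i,\ell}(\eta_{i,\ell})],\qquad g_{i,\ell}(\eta)=\beta\big(\sigma(\beta D_\ell^\top\eta)-Y_{i,\ell}\big)D_\ell,\tag{2}$$

where $\Pi$ denotes Euclidean projection.

Each agent has a value critic $\phi(s)^\top v_i$ and a reward critic $\psi(Z)^\top\omega_i$. Write $\phi_t=\phi(s_t)$, $\psi_t=\psi(Z_t)$ and $\chi_t=\chi(Z_t)$. The common trace is $\mathbf e_{t+1}=\gamma\lambda\mathbf e_t+\phi_t$, with $\mathbf e_0=0$ and $\lambda\in[0,1)$. For $x\in\{v,\omega\}$, the local proposal is

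$$\tilde x_{i,t+1}=x_{i,t}+\alpha_{x,t}\big(\mathsf A^x_t\eta_{i,\ell(t)}-\mathsf G^x_tx_{i,t}\big),\tag{3}$$

with matrices shared by all agents:

$$\mathsf G^v_t=\mathbf e_{t+1}(\phi_t-\gamma\phi_{t+1})^\top,\quad \mathsf A^v_t=\mathbf e_{t+1}\chi_t^\top,\quad \mathsf G^\omega_t=\psi_t\psi_t^\top,\quad \mathsf A^\omega_t=\psi_t\chi_t^\top.$$

Let $w=(v_i,\omega_i)_i$ stack the honest critics, and let the score $\Lambda_\theta$ have blocks $\Lambda_{\theta,i}=B\nabla_{\theta_i}\log\pi_i(a_i\mid s;\theta_i)$. The actor sample is linear in $w$, and so defines a matrix $\mathsf M_\theta(Z)$:

$$(\mathsf M_\theta(Z)w)_i=\Lambda_{\theta,i}(Z)\big[\psi(Z)^\top\omega_i+(\gamma\phi(s')-\phi(s))^\top v_i\big].$$

With $\mathsf M_t=\mathsf M_{\theta_t}(Z_t)$ and a safeguard $\mathsf C_R$ that projects onto the ball of radius $R$,

$$\theta_{i,t+1}=\Pi_{\Theta_i}\big[\theta_{i,t}+\alpha_{\theta,t}\mathsf C_{R_t}((\mathsf M_tw_t)_i)\big].\tag{4}$$

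Note that $\|\mathsf M_t\|\le K_t:=\|\Lambda_{\theta_t}(Z_t)\|(\|\psi_t\|+\|\phi_t\|+\gamma\|\phi_{t+1}\|)$.

### 3.2 Aggregation

Agents send $F_x\tilde x_{i,t+1}$ for a fixed probe matrix $F_x$. They apply TPSC coordinatewise and multiply by $F_x^{-1}$ to obtain $x_{i,t+1}$.

In one coordinate, let $z_i$ be receiver $i$'s own proposal. The receiver sets aside the $H$ largest values strictly above $z_i$ and the $H$ smallest strictly below it, or all on a side with fewer than $H$. The remaining values, including $z_i$, span an interval $I_i$. A value outside $I_i$ is replaced by $z_i$ if a screen flags its sender, and is projected onto $I_i$ otherwise. For senders in a retention set, the resulting offset from $z_i$ is then multiplied by $\kappa$. The output is a weighted mean of all processed values, including the receiver's own.

We use two properties, which hold for every screen and retention set:

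- **(T1)** Every processed value lies in $I_i$.
- **(T2)** A value $z\in I_i$ is processed to $z_i+\kappa'(z-z_i)$ for some $\kappa'\in[\kappa,1]$.

## 4 RESILIENCE GUARANTEES

### 4.1 Assumptions

The following conditions are consequences of the source's assumptions, as Appendix B verifies. For $U\ge1$, let $\mathcal B_U$ be the space of measurable functions with $\|f\|_U=\sup_s\|f(s)\|/U(s)<\infty$. A map is *regular* if it is bounded and uniformly continuous. A *gain* is a deterministic, positive, eventually nonincreasing sequence with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The letter $C$ denotes a finite deterministic constant that may change between occurrences.

**Assumption 1 (Execution).** There are a weight $W\ge1$ and an exponent $q\ge2$ with the following properties. Write $W_t=W(s_t)$.

1. Each $P_\vartheta$ has an invariant law $\rho_\vartheta$ with $\rho_\vartheta W^2\le C$. For $U\in\{W,W^2\}$, the map $\vartheta\mapsto P_\vartheta$ is regular in the operator norm of $\mathcal B_U$, and $\|P_\vartheta^mf-\rho_\vartheta f\|_U\le C\varrho^m\|f\|_U$ for a fixed $\varrho<1$.
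2. We have $\phi\in\mathcal B_W$ and $Q_\vartheta(\|\chi\|+\|\psi\|\|\chi\|)\le CW$. For $f\in\{\chi,\psi\psi^\top,\psi\chi^\top,\mathsf M_\theta\}$, the map $\vartheta\mapsto Q_\vartheta f$ is regular in $\mathcal B_W$.
3. We have $\sup_t\mathbb E[W_t^4+\|\chi_t\|^4+\|\psi_t\|^4+K_t^q]<\infty$, and $\chi,\psi\in L^2(\rho_\vartheta Q_\vartheta)$.
4. Almost surely, $\varpi_t\to\varpi_\star$ and $d_\Pi(\varpi_{t+1},\varpi_t)\le C\alpha_{\theta,t}$.

We write $\mathbb E_\vartheta$ for stationary expectation at frozen $\vartheta$. Under it, the trace is $\mathbf e_{t+1}=\sum_{j\ge0}(\gamma\lambda)^j\phi_{t-j}$.

**Assumption 2 (Step sizes).** The four step-size sequences are gains. The deterministic radii satisfy $R_t\uparrow\infty$, $\sum R_t^{-q}<\infty$ and $\alpha_{\theta,t}R_t=o(\alpha_{x,t})$ for $x\in\{v,\omega\}$.

By (4) and Assumptions 1–2, almost surely,

$$d(\vartheta_{t+1},\vartheta_t)\le C\alpha_{\theta,t}(R_t+1)=o(\alpha_{x,t}).\tag{5}$$

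**Assumption 3 (Preferences).** Labels obey (1), and $\sup_\ell\mathbb E\|D_\ell\|^2<\infty$. For some $B_D<\infty$ and $\lambda_D>0$, every $\vartheta$ satisfies $\mathbb E_\vartheta[DD^\top\mathbf 1_{\{\|D\|\le B_D\}}]\succeq\lambda_DI_{\mathsf E}$.

Let $f_{i,\vartheta,\eta}(s)$ be the mean of $g_{i,\ell}(\eta)$ for a block started at $s$ and run at frozen $\vartheta$. For some $W_B\ge1$ with $\rho_\vartheta W_B^2\le C$, the map $(\vartheta,\eta)\mapsto f_{i,\vartheta,\eta}$, $\eta\in\mathcal K_i$, is regular in $\mathcal B_{W_B}$. Finally,

$$\sum_\ell\alpha_{\eta,\ell}\big\|\mathbb E[g_{i,\ell}(\eta_{i,\ell})\mid\mathcal F_{\ell L}]-f_{i,\vartheta_{\ell L},\eta_{i,\ell}}(s_{\ell L})\big\|<\infty\quad\text{a.s.}\tag{6}$$

**Assumption 4 (Critic excitation).** For all $\vartheta$, $\mathbb E_\vartheta\phi\phi^\top\succeq c_\phi I$ and $\mathbb E_\vartheta\psi\psi^\top\succeq c_\psi I$, where $c_\phi,c_\psi>0$. Put $\delta_v=(1-\gamma)c_\phi/(1-\gamma\lambda)$ and $\delta_\omega=c_\psi$.

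**Assumption 5 (Communication).** The graph and messages are as in Section 2.2. The probes are invertible, $\kappa\in(0,1]$ is fixed, and the screens and retention sets are adapted. Each receiver's weights on itself and its in-neighbors are at least $a_\star>0$ and sum to one.

**Assumption 6 (Actor and objective).** We have $\sup_\vartheta\|\mathbb E_\vartheta\mathsf M_\theta\|\le L_F$, $\mathbb E_\theta\|\Lambda_\theta\|^2\le C$ and $\nu W<\infty$. For each value of $\varpi_\star$, the maps $\theta\mapsto P_\theta$ and $\theta\mapsto r_\theta$ are $C^1$ near $\Theta$, in the operator and function norms of $\mathcal B_W$. For $\theta\in\Theta$ and $f\in\mathcal B_W$,

$$\nabla r_\theta=Q_\theta[\Lambda_\theta r],\qquad(\nabla P_\theta)f=Q_\theta[\Lambda_\theta f(s')],\qquad Q_\theta\Lambda_\theta=0.\tag{7}$$

### 4.2 Main Results

**Theorem 1 (Identification).** *Under Assumptions 1–3, $\eta_{i,\ell}\to\eta_i^\star$ almost surely for each honest $i$.*

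**Critic tracking.** Let $\bar{\mathsf G}^x(\vartheta)$, $\bar{\mathsf A}^x(\vartheta)$ and $\bar{\mathsf M}(\vartheta)$ be the stationary means of the update matrices. The critic target and the aggregation shift are

$$x^\star(\vartheta)=\bar{\mathsf G}^x(\vartheta)^{-1}\bar{\mathsf A}^x(\vartheta)\bar\eta^\star,\qquad \Delta_{x,t}=\frac1{n\alpha_{x,t}}\sum_{i\in\mathcal N^+}(x_{i,t+1}-\tilde x_{i,t+1}).$$

Given a gain $\alpha$, a *window* is an interval of times, and its *mass* is the sum of $\alpha_t$ over it. Define the seminorm, with values in $[0,\infty]$,

$$[\![u]\!]=\sup_{T>0}\frac1T\limsup_{m\to\infty}\ \max\Big\{\Big\|\sum_{t=m}^k\alpha_tu_t\Big\|:\ k\ge m,\ \sum_{t=m}^k\alpha_t\le T\Big\}.\tag{8}$$

Let $\mathfrak D_x$ be any deterministic number with $[\![\Delta_x]\!]\le\mathfrak D_x$ almost surely, for the gain $\alpha_x$. Rational $T$ suffice in (8), so this is exactly the source's net aggregation-bias bound.

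**Theorem 2 (Consensus and tracking).** *Under Assumptions 1–5, almost surely, the honest critics are bounded, their pairwise differences tend to zero, and*

$$\limsup_{t\to\infty}\|x_{i,t}-x^\star(\vartheta_t)\|\le\mathfrak D_x/\delta_x\qquad(i\in\mathcal N^+,\ x\in\{v,\omega\}).$$

*One admissible choice is $\mathfrak D_x=C\max_{i,j}\|\eta_i^\star-\eta_j^\star\|$.*

**Policy stationarity.** Let $E_r(\theta)$ and $E_V(\theta)$ be the stationary $L^2$ distances of $r$ and $V_\theta$ from the spans of $\psi$ and $\phi$, respectively. Put

$$S_\theta=(\mathbb E_\theta\|\Lambda_\theta\|^2)^{1/2},\qquad k_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad C_\lambda=(1-k_\lambda^2)^{-1/2},$$

$$d_{\gamma,\theta}=(1-\gamma)\sum_{k\ge0}\gamma^k\nu P_\theta^k,\qquad F_{\gamma,\theta}=Q_\theta\big[\Lambda_\theta\{r+\gamma V_\theta(s')-V_\theta(s)\}\big].$$

The source's tolerance is $\delta=\epsilon_{\rm ac}+b_{\rm obj}$, where

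$$\epsilon_{\rm ac}=L_F\sqrt n\,\big\|(\mathfrak D_v/\delta_v,\mathfrak D_\omega/\delta_\omega)\big\|,$$

$$b_{\rm obj}=\sup_{\theta\in\Theta}\big\{S_\theta[E_r(\theta)+\gamma C_\lambda E_V(\theta)]+\|(\rho_\theta-d_{\gamma,\theta})F_{\gamma,\theta}\|\big\}.$$

The projected gradient is $G_h(\theta)=h^{-1}(\Pi_\Theta[\theta+h\nabla\mathcal J(\theta)]-\theta)$.

**Theorem 3 (Average stationarity).** *Under Assumptions 1–6, almost surely, the safeguard acts only finitely often and, for every $h>0$,*

$$\limsup_{N\to\infty}\frac{\sum_{t<N}\alpha_{\theta,t}\|G_h(\theta_t)\|^2}{\sum_{t<N}\alpha_{\theta,t}}\le\delta^2.$$

In particular, $\liminf_t\|G_h(\theta_t)\|\le\delta$. No smaller constant follows from a bound on the gradient error alone. For $\Theta=[-1,1]$ and $\mathcal J(\theta)=\delta\theta$, an error of size $\delta$ can hold the iterate at $0$, where $\|G_h\|=\delta$ for $h\delta\le1$.

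## 5 COMPARISON WITH THE ORIGINAL PROOF

| Step | Source | This paper |
|---|---|---|
| Markov noise | Lipschitz Poisson solutions for edges, traces and blocks, with summable parameter variation (its Lemmas 4–6, 8, 15) | Shift and condition finitely many times (Lemmas 1–3) |
| Graph contraction | Imported row representation, rooted supports, Dobrushin coefficients and a lifted operator (its Proposition 1, Lemmas 1–3) | Two shrinking sets (Lemma 4) |
| Aggregation bias | Auxiliary filter with moment bounds (its Lemmas 10–11) | Sum the contraction inequality |
| Boundedness and tracking | Stopped, rescaled noise estimate, followed by a separate tracking argument (its Lemma 7, Appendix C.2) | One deterministic inequality (Lemma 5) |
| Stationarity | Reflection map, weak-* limits and a Krasovskii inclusion (its Lemma 16, Appendix C.3) | One telescoping potential (Lemma 7) |
| Gradient error | TD and policy-gradient identities (its Lemmas 17–19) | The same calculation (Lemmas 6, 8) |

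Table 1: **The two proofs, step by step.**

## 6 CONCLUSION

PARC's guarantees follow from one averaging principle and three deterministic estimates, for the graph, the critics and the projected actor. Linearity in the critics lets us average the update matrices before knowing that the iterates are bounded. A Moreau envelope removes the need for a continuous-time limit, and an exact comparison of projected gradients gives the bound $\delta^2$. Like the original guarantees, ours are asymptotic.

## GUIDE TO THE APPENDICES

Appendix A proves the theorems, Appendix B checks the assumptions against the source, and Appendix C proves the lemmas. No lemma depends on a theorem.

| Result | Proof | Supporting estimates |
|---|---|---|
| Theorem 1 | A.1 | Averaging (Lemmas 1–2) |
| Theorem 2 | A.2 | Update matrices, graph contraction, linear recursions, coercivity (Lemmas 3–6) |
| Theorem 3 | A.3 | Update matrices, projected ascent, gradient error (Lemmas 3, 7, 8) |

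Statements about random sequences hold almost surely. For the gain in use, write $u_t\approx u'_t$ when $[\![u-u']\!]=0$. Three rules follow directly from (8).

- **(R1)** If $\|u_t\|\le y_t$ eventually, then $[\![u]\!]\le[\![y]\!]$. Also $[\![1]\!]=1$. Hence $o(1)y_t\approx0$ whenever $y_t\ge0$ and $[\![y]\!]<\infty$.
- **(R2)** If $\sum\alpha_tu_t$ converges, then $u_t\approx0$. If $u_t\approx0$, then $\sum_{t<N}\alpha_tu_t=o(\sum_{t<N}\alpha_t)$: cut time into maximal windows of mass at most one.
- **(R3)** If $[\![u]\!]<\infty$, then $\alpha_tu_t\to0$: use one-term windows and let $T\downarrow0$.

An adapted sequence in a normed space is *slow* if it is almost surely bounded and its increments tend to zero. Its bound may be random. Products of slow sequences are slow. By (5), so is any regular function of $\vartheta_t$. We abbreviate $P_t=P_{\vartheta_t}$ and $\rho_t=\rho_{\vartheta_t}$.

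## A PROOFS OF THE THREE MAIN RESULTS

### A.1 Utility Identification

We use the lemma of Robbins & Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[X_{\ell+1}\mid\mathcal G_\ell]\le X_\ell-U_\ell+b_\ell$ and $\sum b_\ell<\infty$ almost surely, then almost surely $X_\ell$ converges and $\sum U_\ell<\infty$.

*Proof of Theorem 1.* Drop the index $i$ and put $\Gamma_{\vartheta,\eta}=\langle\eta-\eta^\star,f_{\vartheta,\eta}\rangle$. By (1), $\Gamma_{\vartheta,\eta}(s)$ is the frozen conditional mean of

$$\beta\big[\sigma(\beta D^\top\eta)-\sigma(\beta D^\top\eta^\star)\big]D^\top(\eta-\eta^\star)\ge0.$$

On $\{\|D\|\le B_D\}$ both arguments of $\sigma$ lie in a fixed compact interval, where $\sigma'$ is bounded away from zero. Excitation therefore gives a constant $c>0$ with

$$\Gamma_{\vartheta,\eta}\ge0,\qquad\rho_\vartheta\Gamma_{\vartheta,\eta}\ge c\|\eta-\eta^\star\|^2.$$

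Write $\Gamma_t=\Gamma_{\vartheta_t,\eta_{\ell(t)}}$. Projection is nonexpansive, so expanding the square in (2) gives

$$\mathbb E[\|\eta_{\ell+1}-\eta^\star\|^2\mid\mathcal F_{\ell L}]\le\|\eta_\ell-\eta^\star\|^2-2\alpha_{\eta,\ell}\Gamma_{\ell L}(s_{\ell L})+b_\ell.$$

Here $b_\ell$ is $2\operatorname{diam}\mathcal K$ times the summand in (6), plus $\beta^2\alpha_{\eta,\ell}^2\mathbb E[\|D_\ell\|^2\mid\mathcal F_{\ell L}]$. It is summable. Thus $\|\eta_\ell-\eta^\star\|^2$ has a limit $X_\infty$, and $\sum_\ell\alpha_{\eta,\ell}\Gamma_{\ell L}(s_{\ell L})<\infty$.

For a positive integer $R$, let $f_t=\Gamma_t\mathbf 1_{\{W_B\le R\}}$. Since $\sum\alpha_{\eta,\ell}^2\|D_\ell\|^2<\infty$, the increments of $\eta_\ell$ vanish. Hence $f_t$ is slow in the supremum norm, and so in $\mathcal B_{W^2}$. Take the gain $\alpha_t=\alpha_{\eta,\ell(t)}$ and let $c_t$ indicate the multiples of $L$. Rule (R2) and Lemma 2(b) give

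$$0\approx c_tf_t(s_t)\approx c_t\rho_tf_t.$$

On the other hand, $\rho_t(W_B\mathbf 1_{\{W_B>R\}})\le C/R$, so $\rho_tf_t\ge c\|\eta_{\ell(t)}-\eta^\star\|^2-C/R$. Averaging with (R2) yields $cX_\infty\le C/R$. Let $R\to\infty$. ∎

### A.2 Critic Consensus and Tracking

*Proof of Theorem 2.* Fix a critic, use its gain and suppress its label.

**Disagreement.** Let $S_t=\max_{i,j\in\mathcal N^+}\|F(x_{i,t}-x_{j,t})\|_\infty$. All agents share the matrices in (3). The corresponding spread of their local increments is therefore at most $\varepsilon_tS_t+\alpha_tb_t$, where

$$\varepsilon_t=C\alpha_t\|\mathsf G_t\|,\qquad b_t=C\|\mathsf A_t\|\max_{i,j}\|\eta_{i,\ell(t)}-\eta_{j,\ell(t)}\|.$$

Lemma 3 and (R3) give $\varepsilon_t\to0$ and $\alpha_tb_t\to0$. Lemma 3 and Theorem 1 give $[\![b]\!]\le C\max_{i,j}\|\eta_i^\star-\eta_j^\star\|$. By Lemma 4,

$$S_{t+n}\le(1-\kappa_0)S_t+\sum_{k=t}^{t+n-1}(\varepsilon_kS_k+\alpha_kb_k).\tag{9}$$

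For large $t$, this implies $S_{t+n}\le(1-\kappa_0/2)\max_{t\le k<t+n}S_k+o(1)$. So $S_t$ is bounded, and taking upper limits gives $S_t\to0$.

Now sum (9) over a late window $I$. Since $S_t$ and $\alpha_tb_t$ vanish, shifting $I$ by at most $n$ changes their sums by $o(1)$. Thus

$$(\kappa_0-o(1))\sum_{t\in I}S_t\le n\sum_{t\in I}\alpha_tb_t+o(1),$$

and $[\![S_t/\alpha_t]\!]\le n[\![b]\!]/\kappa_0$. Aggregation stays in the range of the honest proposals (Lemma 4), so $\alpha_t\|\Delta_t\|\le C((1+\varepsilon_t)S_t+\alpha_tb_t)$. Consequently

$$[\![\,\|\Delta_t\|\,]\!]\le C\max_{i,j}\|\eta_i^\star-\eta_j^\star\|,$$

which proves the last assertion of the theorem.

**The mean.** Let $\bar x_t$ and $\bar\eta_t$ be the honest means of $x_{i,t}$ and $\eta_{i,\ell(t)}$. Then

$$\bar x_{t+1}=\bar x_t+\alpha_t(\mathsf A_t\bar\eta_t-\mathsf G_t\bar x_t+\Delta_t).\tag{10}$$

The map $x^\star$ is regular by Lemmas 3 and 6. Put $x_t^\star=x^\star(\vartheta_t)$ and $y_t=\bar x_t-x_t^\star$. Then $y_{t+1}=y_t+\alpha_t(u_t-\mathsf G_ty_t)$, where

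$$u_t=\Delta_t+(\mathsf A_t\bar\eta_t-\mathsf G_tx_t^\star)-(x_{t+1}^\star-x_t^\star)/\alpha_t.$$

Both $\bar\eta_t$ and $x_t^\star$ are slow. By Lemma 3 and Theorem 1,

$$\mathsf A_t\bar\eta_t-\mathsf G_tx_t^\star\approx\bar{\mathsf A}(\vartheta_t)(\bar\eta_t-\bar\eta^\star)\approx0.$$

The weighted window sums of the last term of $u_t$ telescope. They vanish because, by (5), $\vartheta_t$ moves by $o(1)$ over windows of bounded mass. Hence $[\![u]\!]=[\![\Delta]\!]\le\mathfrak D_x$.

Lemmas 3 and 6 supply the remaining hypotheses of Lemma 5, which gives $\limsup_t\|y_t\|\le\mathfrak D_x/\delta_x$. Since $x^\star$ is bounded and $S_t\to0$, every honest critic is bounded and obeys the same limit bound. ∎

By (10), (R3) and consensus, the critic increments vanish. Thus **the stack $w_t$ is slow**.

### A.3 Average Stationarity

We use the $C^1$ Weierstrass theorem (Narasimhan, 1968, §1.6). If a function is $C^1$ near a compact set, its gradient is a uniform limit on that set of gradients of polynomials. The coefficients can be taken rational.

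*Proof of Theorem 3.* Use the gain $\alpha_t=\alpha_{\theta,t}$, and write $\operatorname{Av}_N$ for the $\alpha$-weighted average over $t<N$.

**The mean direction.** The series $\sum(K_t/R_t)^q$ and $\sum\alpha_t^2K_t^2$ have finite expectations, and $w_t$ is bounded. Hence the safeguard is eventually inactive and $\sum\alpha_t^2\|\mathsf M_tw_t\|^2<\infty$.

Let $w^\star(\vartheta)$ stack $n$ copies of the critic targets. Put $u_t=\bar{\mathsf M}(\vartheta_t)w_t$, a bounded sequence, and $g(\theta)=(\bar{\mathsf M}w^\star)(\theta,\varpi_\star)$. The map $\bar{\mathsf M}w^\star$ is regular and $\varpi_t\to\varpi_\star$, so

$$\|u_t-g(\theta_t)\|\le L_F\|w_t-w^\star(\vartheta_t)\|+o(1).$$

Theorem 2 and Lemma 8 now give

$$\limsup_t\|u_t-\nabla\mathcal J(\theta_t)\|\le\delta.\tag{11}$$

**Telescoping.** Fix a polynomial $f$ with rational coefficients and a rational $\mu\in(0,1/c_f)$. Let $\Phi$ and $p$ be as in Lemma 7(a). For all large $t$,

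$$\alpha_t\langle p(\theta_t),\mathsf M_tw_t\rangle\le\Phi(\theta_{t+1})-\Phi(\theta_t)+\frac{\alpha_t^2}{2\mu}\|\mathsf M_tw_t\|^2.$$

The partial sums of the left side are therefore bounded above. Since $p(\theta_t)$ and $w_t$ are slow, Lemma 3, applied entrywise, gives $\langle p(\theta_t),\mathsf M_tw_t\rangle\approx\langle p(\theta_t),u_t\rangle$. By (R2),

$$\limsup_N\operatorname{Av}_N\langle p(\theta_t),u_t\rangle\le0.\tag{12}$$

There are countably many pairs $(f,\mu)$, so (12) holds for all of them on one event of probability one.

**Choice of the polynomial.** Fix a path in this event. This also fixes $\varpi_\star$ and $\mathcal J$, which is $C^1$ by Lemma 8. Given $h,\varepsilon>0$, choose $f$ with $\|\nabla f-\nabla\mathcal J\|\le\varepsilon/2$ on $\Theta$. Then choose a rational $\mu<\min\{h,1/c_f\}$ with $0<\mu c_f^2\le\varepsilon/2$. Lemma 7(a) gives $\|p-G_\mu\|\le\varepsilon$, and Lemma 7(b) gives

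$$\|G_h(\theta_t)\|^2\le\|u_t-\nabla\mathcal J(\theta_t)\|^2+2\langle p(\theta_t),u_t\rangle+2\varepsilon\|u_t\|.$$

By (11) and (12), $\limsup_N\operatorname{Av}_N\|G_h(\theta_t)\|^2\le\delta^2+2\varepsilon\sup_t\|u_t\|$. Let $\varepsilon\downarrow0$. ∎

## B ORIGIN OF THE SIX ASSUMPTIONS

The source indexes kernels by a Lipschitz image $\iota(\theta,\varpi)$ in a compact family. Its bounded Lipschitz maps are therefore regular functions of our $\vartheta$. Numbers in the right column refer to the source.

| Condition here | Where the source assumes it |
|---|---|
| Assumption 1, item 1 | (36), (37) and (42) |
| Assumption 1, item 2 | Appendix D.1: $\phi\in\mathcal B_W$, and (40) with its Lipschitz clause for $\chi$, $\lVert\chi\rVert$, $G_\omega$, $A^\omega$, $\lVert A^\omega\rVert$ and the actor sample. The columns of $\mathsf M_\theta$ are actor samples at unit vectors. |
| Assumption 1, item 3 | (42), (47) and the catalogue's moments of order $q>4$ |
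| Assumption 1, item 4 | Assumption 1 |
| Assumption 2 | Appendix D.2 and (46) |
| Assumption 3 | Assumption 3, the block moments in D.1 and the score regularity in D.3. Our (6) follows from the first terms of (49) and (50). |
| Assumptions 4–5 | Assumptions 4–5, including the separate retention sets of B.3 |
| Assumption 6 | Assumption 6, (61)–(63) and the condition on $\nu$ in D.6 |

Thus, for $k=3,5,6$, the source's Assumptions 1–$k$ imply ours. We do not use its condition $\alpha_{x,t+1}/\alpha_{x,t}\to1$, the second terms of its (49) and (50), the preference–critic separation in its (52), or its reflection bounds (58).

## C SUPPORTING DERIVATIONS

### C.1 Averaging by Shifting and Conditioning

In this subsection Assumptions 1–2 hold and $\alpha$ is any gain.

**Lemma 1 (Shifting and conditioning).** *Let $u_t$ be $\mathcal F_{t+1}$-measurable with $\|u_t\|\le b_tY_t$, where $b_t$ is $\mathcal F_t$-measurable, $\sup_tb_t<\infty$ almost surely, and $\sup_t\mathbb EY_t^2<\infty$. Then*

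$$u_{t-1}\approx u_t\approx\mathbb E[u_t\mid\mathcal F_t].$$

*Proof.* Replacing $u_t$ by $u_t\mathbf 1_{\{b_t\le R\}}$ changes none of the three sequences on $\{\sup_tb_t\le R\}$. Letting $R$ run through the integers, we may assume that $u_t$ is bounded in $L^2$.

The series $\sum\alpha_t(u_t-\mathbb E[u_t\mid\mathcal F_t])$ is then an $L^2$-bounded martingale, so it converges. The series $\sum\alpha_t(u_t-u_{t-1})$ converges by summation by parts, because $\sum|\alpha_t-\alpha_{t+1}|\|u_t\|$ and $\sum\alpha_t^2\|u_t\|^2$ have finite expectations. Apply (R2). ∎

**Lemma 2 (Averaging).**

*(a) $[\![W_t^2]\!]\le C$ and $[\![\|\mathbf e_t\|^2]\!]=[\![\|\mathbf e_{t+1}\|^2]\!]\le C$.*

*(b) If $f_t$ is slow in $\mathcal B_{W^2}$ and $c_t$ is deterministic and periodic, then $c_tf_t(s_t)\approx c_t\rho_tf_t$.*

*(c) If the scalar function $k_t$ is slow in $\mathcal B_W$, then $\mathbf e_{t+1}k_t(s_t)\approx\sum_{j\ge0}(\gamma\lambda)^j\rho_t(\phi\,P_t^jk_t)$.*

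*Proof.* Take $f_t$ and $c_t$ as in (b). Slowness gives $f_t(s_t)=f_{t-1}(s_t)+o(W_t^2)$. Lemma 1, applied to $u_t=c_{t+1}f_t(s_{t+1})$, then gives

$$c_tf_t(s_t)\approx c_{t+1}(P_tf_t)(s_t)+o(W_t^2).$$

The sequence $P_tf_t$ is again slow, so we can repeat the step. For each fixed $m$,

$$c_tf_t(s_t)\approx c_{t+m}(P_t^mf_t)(s_t)+o(W_t^2).\tag{13}$$

(a) Take $c_t=1$ and $f_t=W^2$, and choose $m$ with $P_\vartheta^mW^2\le C+W^2/4$ for all $\vartheta$. By (13), $W_t^2\approx y_t$ for a sequence with $y_t\le C+W_t^2/2$ eventually. Thus $W_t^2/2\le C+(W_t^2-y_t)$, and (R1) gives $[\![W_t^2]\!]\le2C$.

The trace is bounded in $L^4$ by Minkowski's inequality, so Lemma 1 gives $\|\mathbf e_t\|^2\approx\|\mathbf e_{t+1}\|^2$. Convexity gives $\|\mathbf e_{t+1}\|^2\le\gamma\lambda\|\mathbf e_t\|^2+CW_t^2$, that is,

$$(1-\gamma\lambda)\|\mathbf e_{t+1}\|^2\le CW_t^2+\gamma\lambda(\|\mathbf e_t\|^2-\|\mathbf e_{t+1}\|^2).$$

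Apply (R1) again.

(b) By (a), $o(W_t^2)\approx0$. Take $m$ in (13) to be a multiple of the period. Geometric ergodicity gives

$$[\![c_t(f_t(s_t)-\rho_tf_t)]\!]\le C\varrho^m\sup_t\|f_t\|_{W^2}.$$

Let $m\to\infty$.

(c) By (a), $\mathbf e_tk_t(s_t)\approx\mathbf e_tk_{t-1}(s_t)$. The trace $\mathbf e_{t+1}$ is $\mathcal F_t$-measurable, so Lemma 1, applied to $u_t=\mathbf e_{t+1}k_t(s_{t+1})$, gives $\mathbf e_tk_t(s_t)\approx\mathbf e_{t+1}(P_tk_t)(s_t)$. The trace recursion and (b) now yield

$$\mathbf e_{t+1}k_t(s_t)\approx\rho_t(\phi k_t)+\gamma\lambda\,\mathbf e_{t+1}(P_tk_t)(s_t).$$

Repeat this $m$ times. The powers of $P_t$ are uniformly bounded on $\mathcal B_W$. By (a), the remainder and the tail of the series both have seminorm at most $C(\gamma\lambda)^m\sup_t\|k_t\|_W$. Let $m\to\infty$. ∎

**Lemma 3 (Update matrices).** *For $\mathsf X\in\{\mathsf G^x,\mathsf A^x,\mathsf M\}$, the mean $\bar{\mathsf X}$ is regular, and $y_t\mathsf X_t\approx y_t\bar{\mathsf X}(\vartheta_t)$ for every slow scalar $y_t$. Moreover, $[\![\,\|\mathsf G^x_t\|+\|\mathsf A^x_t\|\,]\!]\le C$.*

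*Proof.* Each $\mathsf X_t$ is bounded in $L^2$, so Lemma 1 replaces $y_t\mathsf X_t$ by its conditional mean. For $\mathsf G^\omega$, $\mathsf A^\omega$ and $\mathsf M$, Lemma 2(b) then applies directly.

The conditional means of $\mathsf G^v_t$ and $\mathsf A^v_t$ are $\mathbf e_{t+1}k_{\vartheta_t}(s_t)^\top$, with $k_\vartheta=(I-\gamma P_\vartheta)\phi$ and $k_\vartheta=Q_\vartheta\chi$, respectively. Expanding the stationary trace gives

$$\bar{\mathsf X}(\vartheta)=\sum_{j\ge0}(\gamma\lambda)^j\rho_\vartheta\big(\phi\,(P_\vartheta^jk_\vartheta)^\top\big),\tag{14}$$

so Lemma 2(c), applied to the coordinates of $y_tk_{\vartheta_t}$, gives the claim.

As a functional on $\mathcal B_{W^2}$, $\rho_\vartheta$ is regular in $\vartheta$, being the uniform limit of $P_\vartheta^m$. The series (14) converges uniformly. Hence all the means are regular.

Finally, the conditional mean of $\|\mathsf G^x_t\|+\|\mathsf A^x_t\|$ is at most $C(1+\|\mathbf e_{t+1}\|)W_t$. For $\mathsf G^\omega$ this uses $\|\psi\|^2=\operatorname{tr}\psi\psi^\top$. Apply Lemmas 1 and 2(a). ∎

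### C.2 Graph Contraction

Fix a critic and a probe coordinate. Let $z_t$ and $\tilde z_{t+1}$ in $\mathbb R^n$ list the honest values and proposals. Write $\operatorname{osc}z=\max_iz_i-\min_iz_i$.

**Lemma 4 (Shrinking sets).** *Under Assumption 5, each entry of $z_{t+1}$ lies between the smallest and largest entries of $\tilde z_{t+1}$. With $\kappa_0=(\kappa a_\star)^n/2$,*

$$\operatorname{osc}z_{t+n}\le(1-\kappa_0)\operatorname{osc}z_t+\sum_{k=t}^{t+n-1}\operatorname{osc}(\tilde z_{k+1}-z_k).$$

*Proof.* At most $H$ received values exceed all honest proposals, and these are set aside when $I_i$ is formed. The same holds from below. With (T1), this proves the first claim.

Take $t=0$. Starting from $\overline m_0=\max z_0$ and $\underline m_0=\min z_0$, define

$$\overline m_{k+1}=\overline m_k+\max(\tilde z_{k+1}-z_k),\qquad\underline m_{k+1}=\underline m_k+\min(\tilde z_{k+1}-z_k).$$

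By induction, the honest proposals, processed values and outputs of round $k$ lie in $[\underline m_{k+1},\overline m_{k+1}]$. Put $\varepsilon_k=\frac12(\kappa a_\star)^k\operatorname{osc}z_0$ and

$$X_k=\{i\in\mathcal N^+:z_{i,k}>\overline m_k-\varepsilon_k\},\qquad Y_k=\{i\in\mathcal N^+:z_{i,k}<\underline m_k+\varepsilon_k\}.$$

The sets $X_0$ and $Y_0$ are disjoint. Call a proposal in round $k$ *low* if it is at most $\overline m_{k+1}-\varepsilon_k$. Every honest agent outside $X_k$ makes a low proposal.

All weights are at least $a_\star$. Hence $i\notin X_{k+1}$ as soon as one processed value at $i$ is at most $\overline m_{k+1}-\kappa\varepsilon_k$. This happens in each of two cases.

1. The proposal of $i$ is low. In particular, $X_{k+1}\subseteq X_k$.
2. The proposal of $i$ is not low, but $i$ has $2H+1$ in-neighbors outside $X_k$. At least $H+1$ of them are honest, so their proposals are low and strictly below that of $i$. One is not set aside and therefore lies in $I_i$. Property (T2) gives the required bound.

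The symmetric statements hold for $Y_k$. By robustness, $|X_k|+|Y_k|$ decreases strictly while both sets are nonempty. So $X_n$ or $Y_n$ is empty, and $\operatorname{osc}z_n\le\overline m_n-\underline m_n-\varepsilon_n$. This is the stated inequality. ∎

### C.3 Linear Recursions and Coercivity

**Lemma 5 (Boundedness and tracking).** *Let deterministic sequences satisfy $y_{t+1}=y_t+\alpha_t(u_t-\mathsf G_ty_t)$ for a gain $\alpha$. Suppose that $[\![u]\!]\le\mathfrak D<\infty$, $[\![\,\|\mathsf G_t\|\,]\!]<\infty$ and $\mathsf G_t\approx\bar{\mathsf G}_t$. Suppose also that $\bar{\mathsf G}_t$ is bounded and $z^\top\bar{\mathsf G}_tz\ge c\|z\|^2$ for all $z,t$ and some $c>0$. Then $\limsup_t\|y_t\|\le\mathfrak D/c$.*

*Proof.* Fix a small $T>0$ and cut time into consecutive maximal windows $[m,k)$ of mass at most $T$. Their masses tend to $T$. Consider windows so late that the mass deficit and the $o(1)$ errors in the three seminorm hypotheses are below $T^2$. The constants in $O(\cdot)$ depend on neither $T$ nor the window.

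Let $E=\max_{m\le t\le k}\|y_t-y_m\|$. Summing the recursion gives $E\le O(T)(1+\|y_m\|+E)$. For small $T$, therefore,

$$E\le O(T)(1+\|y_m\|).\tag{15}$$

In the summed recursion, replace $y_t$ by $y_m$ using (15), and then replace $\mathsf G_t$ by $\bar{\mathsf G}_t$. With $N=\sum_{t=m}^{k-1}\alpha_t\bar{\mathsf G}_t$, this gives

$$y_k=(I-N)y_m+\sum_{t=m}^{k-1}\alpha_tu_t+O(T^2)(1+\|y_m\|).$$

Expanding $\|(I-N)z\|^2$ shows that $\|I-N\|\le1-cT+O(T^2)$. Hence

$$\|y_k\|\le\big(1-cT+O(T^2)\big)\|y_m\|+T\mathfrak D+O(T^2).$$

Iterating bounds the upper limit along window endpoints by $\mathfrak D/c+O(T)$. By (15), a bound of the same form holds along all times. Let $T\downarrow0$. ∎

**Lemma 6 (Coercivity).** *Under Assumptions 1 and 4, $z^\top\bar{\mathsf G}^x(\vartheta)z\ge\delta_x\|z\|^2$.*

*Proof.* For $x=\omega$ this is Assumption 4. For $x=v$, suppress $\vartheta$ and write

$$\sum_{j\ge0}(\gamma\lambda P)^j(I-\gamma P)=I-N_\lambda,\qquad N_\lambda=\gamma(1-\lambda)\sum_{j\ge0}(\gamma\lambda)^jP^{j+1}.\tag{16}$$

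By Jensen's inequality, $P$ has norm at most one on $L^2(\rho)$, so $\|N_\lambda\|\le k_\lambda$. For $f=\phi^\top z$, (14) gives

$$z^\top\bar{\mathsf G}^vz=\langle f,(I-N_\lambda)f\rangle_\rho\ge(1-k_\lambda)c_\phi\|z\|^2=\delta_v\|z\|^2.\qquad∎$$

### C.4 Projected Ascent

For a polynomial $f$, let $c_f\ge1$ bound both $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ on $\Theta$.

**Lemma 7 (Potential and projected gradient).**

*(a) For $0<\mu<1/c_f$, there are a bounded function $\Phi$ and a continuous vector field $p$ on $\Theta$, depending only on $f$, $\mu$ and $\Theta$, such that for all $\theta\in\Theta$ and all $u$,*

$$\Phi(\Pi_\Theta[\theta+u])\ge\Phi(\theta)+\langle p(\theta),u\rangle-\frac{\|u\|^2}{2\mu},$$

$$\|p(\theta)-G_\mu(\theta)\|\le\|\nabla f(\theta)-\nabla\mathcal J(\theta)\|+\mu c_f^2.$$

*(b) For $0<\mu\le h$ and all $u$, $\ \|G_h(\theta)\|^2\le\|u-\nabla\mathcal J(\theta)\|^2+2\langle G_\mu(\theta),u\rangle$.*

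*Proof.* (a) Take the Moreau envelope

$$\Phi(\theta)=\max_{y\in\Theta}\Big\{f(y)-\frac{\|y-\theta\|^2}{2\mu}\Big\}.$$

First-order optimality says that a maximizer satisfies $y=\Pi_\Theta[\theta+\mu\nabla f(y)]$. The right side is a contraction in $y$ and is nonexpansive in $\theta$. So the maximizer is unique and Lipschitz in $\theta$, and $\|y-\theta\|\le\mu c_f$. Set $p(\theta)=(y-\theta)/\mu$.

Use the same $y$ as a candidate at $\Pi_\Theta[\theta+u]$. Projection does not increase the distance to $y$, so

$$\Phi(\Pi_\Theta[\theta+u])\ge f(y)-\frac{\|y-\theta-u\|^2}{2\mu}=\Phi(\theta)+\langle p(\theta),u\rangle-\frac{\|u\|^2}{2\mu}.$$

Nonexpansiveness also gives $\|p(\theta)-G_\mu(\theta)\|\le\|\nabla f(y)-\nabla\mathcal J(\theta)\|$, which implies the second bound.

(b) Put $z=\nabla\mathcal J(\theta)$. The vector $G_\mu$ is the projection of $z$ onto $(\Theta-\theta)/\mu$. These convex sets contain $0$ and grow as $\mu$ decreases. Hence $\|z-G_\mu\|\le\|z-G_h\|$ and $\langle z-G_h,G_h\rangle\ge0$. Therefore

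$$\begin{aligned}\|u-z\|^2+2\langle G_\mu,u\rangle&=\|u-z+G_\mu\|^2+\|z\|^2-\|z-G_\mu\|^2\\&\ge\|z\|^2-\|z-G_h\|^2\ \ge\ \|G_h\|^2.\qquad∎\end{aligned}$$

### C.5 Critic Approximation and the Objective

**Lemma 8 (Gradient error).** *Under Assumptions 1, 4 and 6, $\mathcal J$ is $C^1$ near $\Theta$, and $g(\theta)=(\bar{\mathsf M}w^\star)(\theta,\varpi_\star)$ satisfies $\|g-\nabla\mathcal J\|\le b_{\rm obj}$ on $\Theta$.*

*Proof.* Suppress $\theta$. On $\Theta$ the powers of $P$ are bounded on $\mathcal B_W$, so $I-\gamma P$ is invertible there, and hence on a neighborhood. Thus $V=(I-\gamma P)^{-1}r_\theta$ and $\mathcal J$ are $C^1$ near $\Theta$. Differentiating $V=r_\theta+\gamma PV$ and using (7) gives $(I-\gamma P)\nabla V=F_\gamma$. Consequently $\nabla\mathcal J=d_\gamma F_\gamma$.

Put $\varepsilon_r=\psi^\top\omega^\star-r$ and $\varepsilon_V=\phi^\top v^\star-V$. The target $\omega^\star$ solves the least-squares normal equations, so $\|\varepsilon_r\|_2=E_r$.

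By (14), (16) and $r_\theta=(I-\gamma P)V$, the equation defining $v^\star$ reads $\Pi_\phi(I-N_\lambda)\varepsilon_V=0$. Here $\Pi_\phi$ is the orthogonal projection onto the feature span in $L^2(\rho)$. By Pythagoras,

$$\|\varepsilon_V\|_2^2=E_V^2+\|\Pi_\phi N_\lambda\varepsilon_V\|_2^2\le E_V^2+k_\lambda^2\|\varepsilon_V\|_2^2,$$

so $\|\varepsilon_V\|_2\le C_\lambda E_V$. Since $Q\Lambda=0$,

$$g-\nabla\mathcal J=\mathbb E_\theta\big[\Lambda\{\varepsilon_r(Z)+\gamma\varepsilon_V(s')\}\big]+(\rho-d_\gamma)F_\gamma.$$

The next state $s'$ has law $\rho$, so Cauchy–Schwarz bounds the first term by $S_\theta(E_r+\gamma C_\lambda E_V)$. ∎
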